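# FROM LOCAL TO NONLOCAL CONVERGENCE OF STATIONARY MULTISTEP GRADIENT METHODS: THE HEAVY BALL IS EXTREMAL

Claude

*Autonomous unpublished manuscript*

Consider the equation

$$P(x)=0,\qquad P=\operatorname{grad}f, \tag{1}$$

in a real Hilbert space. We write $f\in\mathcal F(m,M)$, $0<m<M$, if $f-\frac m2\|x\|^2$ is convex and $P$ has Lipschitz constant $M$. The solution $x^*$ is sought by a stationary $k$-step method with real scalar coefficients,

$$x^{n+1}=\sum_{i=0}^{k-1}\bigl(\alpha_ix^{n-i}-\gamma_iP(x^{n-i})\bigr),\qquad \sum_{i=0}^{k-1}\alpha_i=1. \tag{2}$$

Two numbers describe such a method. Its *local ratio* $q$ is the least number such that none of the polynomials

$$p_\lambda(w)=1-\sum_{i=0}^{k-1}(\alpha_i-\lambda\gamma_i)w^{i+1},\qquad m\le\lambda\le M,$$

vanishes for $|w|<1/q$. This is the rate on quadratic functionals. Its *nonlocal ratio* $Q\ge q$ is the infimum of those $\rho$ for which

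$$\|x^n-x^*\|\le C\rho^n\max_{i<k}\|x^i-x^*\|,$$

with one constant $C$ for all Hilbert spaces, all $f\in\mathcal F(m,M)$ and all initial values.

Polyak [1, Theorem 7] proved that if $q<1$ and $P$ is differentiable at $x^*$, then (2) converges with ratio $q+\varepsilon$ from initial values near $x^*$. He asked for nonlocal theorems of this kind. We find exactly how much the number $q$ guarantees nonlocally for the methods (2) on $\mathcal F(m,M)$. Throughout,

$$g=\frac{\sqrt5-1}{2}=0.618\ldots$$

- Among all methods (2) with a given $q<1$, whatever $k$, $m$ and $M$, the largest $Q$ belongs to the heavy ball with Polyak's optimal parameters (Theorem 1).
- Every method (2) that fails to converge on $\mathcal F(m,M)$ obeys the lower bound $q\ge g$. Equality holds for essentially one method (Theorem 2).
- Good conditioning hardly improves this bound. For every $1<M/m\le9+4\sqrt5$ we construct a four-step method with $q<0.66$ that cycles on the line (Theorem 4).
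- Continuous methods of any order with real scalar coefficients converge nonlocally if their characteristic roots lie in the left half-plane, more than $30^\circ$ from the imaginary axis. An angle of $10^\circ$ is not enough when the gradient may be taken at an extrapolated point (Theorems 3 and 5). We have not found the exact critical angle.

The closest earlier results concern particular methods. The heavy ball can cycle [2, 3]. With Polyak's parameters it converges on $\mathcal F(m,M)$ precisely when $M/m<9+4\sqrt5$. This number and a cycle of period three were found by Badithela and Seiler [4]; see also [5, 6]. The exact worst-case rate of that method is determined in [6], and that of Nesterov's method in [7]. In control theory, the assertion that stability of all the linear problems implies nonlocal stability is Kalman's conjecture. It fails already in order two in discrete time [8] and in order four in continuous time [9]. Theorems 2 and 3 show that it becomes true with a margin independent of the order. We know of no earlier sharp margin of this kind, nor of a comparison theorem covering all $k$.

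We use the multipliers of Zames and Falb [10], in the weighted form of [2, 11]. We also use the description of the local ratio by an analytic function omitting a ray, which comes from the theory of gain margins (see [12]). The new steps are Lemmas 2–4, which produce a multiplier from the local ratio.

## 1. The nonlocal convergence of multistep methods

We first need some facts about analytic functions. For $0<r<1$, let $\mathcal H_r$ consist of the functions $H$ that are holomorphic for $|w|<1/r$, are real on the real axis, omit the ray $(-\infty,0]$, and satisfy $H(0)=1$. This class increases with $r$ and is preserved by $H\mapsto1/H$. Put $\varphi(\omega)=\arg H(e^{i\omega})\in(-\pi,\pi)$ and

$$K(\zeta)=\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^2,\qquad \Phi_r(\omega)=\arg K(re^{i\omega})=2\arctan\frac{2r\sin\omega}{1-r^2}.$$

**Lemma 1.** If $H\in\mathcal H_r$, there is a real function $\psi$, $|\psi|\le1$, such that

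$$\log H(w)=\int_{-1}^1\frac{\psi(x)\,dx}{Z-x},\qquad Z=\frac12\Bigl(rw+\frac1{rw}\Bigr). \tag{3}$$

Consequently $|\varphi|\le\Phi_r$ on $[0,\pi]$. Also $|H'(0)|\le4r$, with equality only for $H(w)=K(\pm rw)$.

*Proof.* As a function of $Z$, $\log H$ is holomorphic off $[-1,1]$, real on the rest of the real axis, and zero at infinity. Its imaginary part is bounded by $\pi$ in modulus. Poisson's formula in the lower half-plane gives (3). For $w=e^{i\omega}$, $0<\omega<\pi$, we have $\operatorname{Im}(Z-x)^{-1}>0$. It remains to observe that $\psi\equiv\pm1$ gives $K(\pm rw)$ and that $H'(0)=2r\int\psi\,dx$. ∎

**Lemma 2.** Let $H\in\mathcal H_g$ and $\tau=H'(0)/(4g)\in[0,1)$. Then

$$\operatorname{Re}\,[(1-\tau w)H(w)]>0\qquad\text{for }|w|=1.$$

*Proof.* Put $\zeta=gw$. The function $h=\sqrt H=1+2\tau\zeta+\cdots$ has positive real part for $|\zeta|<1$. Two applications of Schwarz's lemma give

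$$\frac{h-1}{h+1}=\zeta\frac{\tau+v}{1+\tau v},\quad |v|\le|\zeta|,\qquad\text{that is,}\quad h=\frac{1+\tau\zeta+(\tau+\zeta)v}{1-\tau\zeta+(\tau-\zeta)v}.$$

Fix $w=e^{i\omega}$. The last expression maps $|v|\le g$ onto a disc. Up to a common positive factor, its centre is $1-2\tau^2g^2+g^4+2i\tau g(1-g^2)\sin\omega$ and its radius is $2g^2(1-\tau^2)$. Since $1-g^2=g$ and $1+g^4=3g^2$, a positive multiple of $h$ lies in the disc with

$$\text{radius }\ \varrho=2(1-\tau^2),\qquad\text{centre }\ 1+\varrho+2i\tau\sin\omega.$$

Write $1-\tau w=te^{-i\chi}$, $|\chi|<\pi/2$. Then

$$\tau\sin\omega=t\sin\chi,\qquad \varrho=2t(2\cos\chi-t),\qquad 0<t<2\cos\chi.$$

We must show that the disc lies in the angle $|\arg h-\chi/2|<\pi/4$. Conjugation changes the sign of $\chi$ and exchanges the sides of the angle. It is therefore enough to treat, for every $\chi$, the side with argument $\theta=\pi/4+\chi/2$.

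Put $s=\sin\theta$, $c=\cos\theta$ and $d=1-s\in(0,1)$, so that $\cos\chi=2sc$ and $\sin\chi=2s^2-1$. The signed distance from the centre to the line of this side exceeds the radius by

$$G(t)=(1+\varrho)s-2tc\sin\chi-\varrho=2dt^2-2c(1-2d^2)t+s.$$

We show that $G(t)>0$ for $0<t<4sc$.

If $d\le5/36$, then $G'(4sc)=-2c(1-8d+6d^2)<0$. Thus $G$ decreases on the interval, and

$$G(t)>G(4sc)=s(1-4c^2)^2\ge0.$$

If $5/36\le d\le3/4$, consider the discriminant of $G$, which equals

$$4d^2(1-8d+4d^2+8d^3-4d^4).$$

The polynomial in parentheses is convex on $[0,1]$ and negative at $5/36$ and at $3/4$. Hence $G$ has no real zeros.

If $d\ge3/4$, all the coefficients of $G$ are positive. ∎

**Lemma 3.** Under the assumptions of Lemma 2,

$$\varphi(\omega)\ge-2\arctan(1-\tau),\qquad 0\le\omega\le\pi.$$

*Proof.* At the end-points $\varphi=0$. For $0<\omega<\pi$ put $s=\sin\omega$, $c=\cos\omega$, $d=1-\tau$ and $A=\sqrt5/2$. In (3), with $r=g$, we have $Z=Ac-is/2$ and

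$$\frac\varphi2=\arctan2s-\int_{-1}^1\frac{1-\psi(x)}2\operatorname{Im}\frac1{Z-x}\,dx.$$

The weight $(1-\psi)/2$ lies in $[0,1]$ and has integral $d$. The kernel decreases with $|x-Ac|$. The right-hand side is therefore least when the weight is the indicator of an interval of length $d$ in $[-1,1]$, centred as near to $Ac$ as possible. By symmetry we may assume $c\ge0$.

While $Ac\le1-d/2$, this least value is $\arctan2s-2\arctan(d/s)$, which decreases as $\omega$ decreases. So it suffices to consider $Ac\ge1-d/2$, when the interval is $[\tau,1]$. For this weight

$$H=\frac{Z^2-1}{(Z-\tau)^2},\qquad \tan\frac\varphi2=\frac{2s(A\tau-c)}{A-\tau c}.$$

Cauchy's inequality gives $A-c\ge s/2$, whence

$$\begin{aligned}
d(A-\tau c)+2s(A\tau-c)&=(A-c)\bigl(d+2s(1-d)\bigr)+cd(d-2s)\\
&\ge c(d-s)^2+sd\bigl(\tfrac12-sc\bigr)+s^2(1-d)(1-c)\ge0.
\end{aligned}$$

Thus $\tan(\varphi/2)\ge-d$. ∎

For $\rho>0$, let $\mathcal Z_\rho$ be the set of *multipliers*

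$$\Pi(w)=1-\sum_{j\ne0}c_jw^j,\qquad c_j\ge0,\qquad \sum c_j\rho^{j}\le1,\qquad\sum c_j\rho^{-j}\le1, \tag{4}$$

where finitely many $c_j$, $j\in\mathbb Z$, are nonzero. These conditions imply $\sum c_j\le1$. The set is preserved by $w\mapsto1/w$. Put $\hat\rho=\min(\rho,1/\rho)$.

**Lemma 4.** On $|w|=1$, the values of every $\Pi\in\mathcal Z_\rho$ lie in the closed angle

$$|\arg\Pi|\le\frac\pi2-2\arctan(1-\hat\rho).$$

*Proof.* The case $\rho=1$ is clear, and $\mathcal Z_\rho=\mathcal Z_{1/\rho}$, so let $\rho=e^{-\sigma}<1$. With $c=\sum c_j$ we have

$$|\arg\Pi|\le\arcsin c=\frac\pi2-2\arctan\sqrt{\frac{1-c}{1+c}}.$$

The assertion therefore holds whenever

$$\frac{1-c}{1+c}\ge(1-\rho)^2. \tag{5}$$

The angle is convex, so we need only examine the vertices of the polytope (4), for a fixed finite set of indices. A vertex has at most two nonzero coefficients. If it has at most one, then $c\le\rho$ and (5) holds.

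If it has two, both constraints in (4) are equalities, and the indices have opposite signs. By symmetry take them to be $j$ and $-l$, with $1\le j\le l$. Then

$$c_j=\frac{\sinh l\sigma}{\sinh(j+l)\sigma},\qquad c_{-l}=\frac{\sinh j\sigma}{\sinh(j+l)\sigma},\qquad\frac{1-c}{1+c}=t_jt_l,$$

where $t_j=(1-\rho^j)/(1+\rho^j)$ increases with $j$. We have $t_2\ge1-\rho$ and

$$t_1t_4=(1-\rho)^2\frac{1+\rho^2}{1+\rho^4},\qquad t_1t_3=(1-\rho)^2\frac{1+\rho+\rho^2}{1+\rho+\rho^3+\rho^4}.$$

This proves (5) except when $j=1$ and either $l\le2$, or $l=3$ and $\rho>g$.

In these cases put $\mu=\rho+1/\rho>2$. On the circle, $\Pi$ is a positive multiple of $(\mu-w-\bar w)V_l$, where

$$V_1=1,\qquad V_2=\mu+\bar w,\qquad V_3=\mu^2-1+\mu\bar w+\bar w^2.$$

The first factor is positive, and $|\arg V_2|\le\arcsin(1/\mu)\le\arcsin\rho$. Finally, $|V_3-\mu^2|\le\sqrt{\mu^2+4}\le\mu^2/\sqrt2$, so $|\arg V_3|\le\pi/4$. This suffices, since $1-g<\tan(\pi/8)$. ∎

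We now connect these facts with the iterations. Move $x^*$ to the origin, put $L=M-m$, and associate with each point $x$ the vectors

$$u=P(x)-mx,\qquad y=Mx-P(x). \tag{6}$$

The next lemma is a form of the interpolation theorem of [13].

**Lemma 5.** A family of pairs $(u_i,y_i)$ arises by (6) from some $f\in\mathcal F(m,M)$ with $x^*=0$, at the points $x_i=(u_i+y_i)/L$, if and only if there are numbers $F_i$ with

$$0\le F_i\le\langle u_i,y_i\rangle,\qquad \langle u_i,y_i-y_j\rangle\ge F_i-F_j. \tag{7}$$

*Proof.* The convex functional $G=f-f(0)-\frac m2\|x\|^2$ has an $L$-Lipschitz gradient, so

$$G(x_j)\ge G(x_i)+\langle u_i,x_j-x_i\rangle+\frac1{2L}\|u_j-u_i\|^2.$$

Applying this to the given points and the origin, we obtain (7) with $F_i=LG(x_i)-\frac12\|u_i\|^2$. Conversely, put

$$\Psi(y)=\max\Bigl\{0,\ \sup_i\,[F_i+\langle u_i,y-y_i\rangle]\Bigr\},\qquad f(x)=\frac m2\|x\|^2+\frac1L\min_y\Bigl\{\Psi(y)+\frac12\|Lx-y\|^2\Bigr\}. \tag{8}$$

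By (7), $u_i\in\partial\Psi(y_i)$ and $0\in\partial\Psi(0)$. The minimum in (8) is the Moreau envelope of $\Psi$ at $Lx$. Hence $f\in\mathcal F(m,M)$, $P(0)=0$ and $P(x_i)=mx_i+u_i$. ∎

If $S$ denotes delay by one step, (2) is equivalent to

$$p_M(S)u+p_m(S)y=0. \tag{9}$$

From now on put

$$H=p_M/p_m,\qquad H_\rho(w)=H(w/\rho).$$

If $H(w)=-t\le0$, then $w$ is a zero of $(p_M+tp_m)/(1+t)$, which is one of the $p_\lambda$. Therefore

$$H_\rho\in\mathcal H_{q/\rho}\qquad\text{for }\rho>q. \tag{10}$$

**Lemma 6.** Let $\rho>q$.

(a) If some $\Pi\in\mathcal Z_\rho$ satisfies $\operatorname{Re}\Pi H_\rho>0$ on $|w|=1$, then $Q\le\rho$.

(b) Otherwise, for some $f\in\mathcal F(m,M)$ on some Hilbert space, (2) has a trajectory with $\|x^n\|=\rho^n\|x^0\|\ne0$. In particular, $Q\ge\rho$.

*Proof.* (a) Put $X^n=(x^n,\ldots,x^{n+k-1})$. First consider a trajectory for which $\sum\rho^{-2n}\|X^n\|^2$ is finite, and set $u^n=y^n=0$, $F_n=0$ for $n<0$. By (4) and (7),

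$$\sum_n\rho^{-2n}\Bigl\langle u^n,\ y^n-\sum_jc_j\rho^jy^{n-j}\Bigr\rangle\ge\Bigl(1-\sum_jc_j\rho^{-j}\Bigr)\sum_n\rho^{-2n}F_n\ge0.$$

For $U=\sum\rho^{-n}u^nw^n$ and $Y=\sum\rho^{-n}y^nw^n$, this says that $\operatorname{Re}\langle U,\Pi Y\rangle\ge0$ in $L^2$ on the circle. By (9), $\|Y+H_\rho U\|\le C_1\|X^0\|$. Since $\operatorname{Re}\Pi H_\rho\ge\varepsilon>0$, we get $\varepsilon\|U\|^2\le C_2\|U\|\,\|X^0\|$. Therefore

$$\sum_n\rho^{-2n}\|X^n\|^2\le C\|X^0\|^2, \tag{11}$$

with $C$ independent of $f$ and of the space.

To show that the sum is always finite, put $f_\theta=\theta f+(1-\theta)\frac m2\|x\|^2$, $0\le\theta\le1$. For $\theta=0$ all the sums are finite, because $\rho>q$. Suppose they are all finite for some $\theta$, and fix an integer $N\ge16C$. By (11), for every $X^0$ there is an $n\in[1,N]$ with $\|X^n\|\le\frac14\rho^n\|X^0\|$.

The transition maps $X^n\mapsto X^{n+1}$ are uniformly Lipschitz and fix the origin. Those for $\theta$ and $\theta'$ differ at $X$ by at most $C_3|\theta-\theta'|\,\|X\|$. So the last inequality, with $\frac12$ in place of $\frac14$, holds for all $\theta'$ within a fixed distance of $\theta$. Repeating it along a trajectory shows that the sums are finite for $\theta'$. In finitely many steps we reach $\theta=1$.

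(b) The functions $\operatorname{Re}\Pi H_\rho$ form a convex set disjoint from the open cone of positive continuous functions on the circle. Hence there is a probability measure $\nu$ with $\int\operatorname{Re}\Pi H_\rho\,d\nu\le0$ for all $\Pi\in\mathcal Z_\rho$. The numbers $s_j=-\operatorname{Re}\int w^jH_\rho\,d\nu$ thus satisfy $\sum c_js_j\le s_0$ under the constraints (4).

Apply linear programming duality to the indices $|j|\le J$ and let $J\to\infty$. By compactness we obtain $A,B\ge0$ with

$$A+B=s_0,\qquad s_j\le A\rho^j+B\rho^{-j}\quad\text{for all }j.$$

Regard the complex space $L^2(\nu)$ as a real Hilbert space, and put

$$u^n=(\rho/w)^n,\qquad y^n=-H_\rho u^n,\qquad F_n=B\rho^{2n}.$$

Then (9) holds. Moreover $\langle u^n,y^l\rangle=\rho^{n+l}s_{n-l}\le A\rho^{2n}+B\rho^{2l}$, with equality for $l=n$, which gives (7). By Lemma 5, $x^n=(u^n+y^n)/L$ is a trajectory. It is nonzero because $\langle u^0,y^0\rangle\ge0$ and $u^0\ne0$. ∎

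*Note.* Part (a) is the known multiplier criterion [2, 10, 11]. Converse constructions of the same kind as (b) occur in [6, 14]. We have included the proofs to have both parts in one setting.

The heavy ball with Polyak's parameters is

$$x^{n+1}=x^n-\frac{4P(x^n)}{(\sqrt M+\sqrt m)^2}+q^2(x^n-x^{n-1}),\qquad q=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}. \tag{12}$$

Its local ratio is $q$. Here $p_m=(1-qw)^2$ and $p_M=(1+qw)^2$, so $H(w)=K(qw)$. By scaling $f$, its nonlocal ratio depends only on $q$, and we denote it by $R(q)$.

**Theorem 1.** Let a method (2), with arbitrary $k$, $m$ and $M$, have local ratio $q<1$. Then

$$Q\le R(q).$$

The bound is attained by (12) with $M/m=K(q)$. Moreover, $q/g\le R(q)\le(1+\sqrt2)q$.

*Proof.* Take $\rho>R(q)$ and put $r=q/\rho<1$. Lemma 6(b), applied to (12), shows that some $\Pi\in\mathcal Z_\rho$ satisfies $\operatorname{Re}[\Pi(w)K(rw)]>0$ on the circle. Writing $\chi(\omega)=-\arg\Pi(e^{i\omega})\in[-\pi/2,\pi/2]$, we have

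$$\Phi_r(\omega)-\chi(\omega)<\pi/2,\qquad0\le\omega\le\pi. \tag{13}$$

At $\omega=2\pi/3$ the value of $\Pi$ is a convex combination of $0$, $1$ and $1-e^{\pm2\pi i/3}$, so $\chi\le\pi/6$ there. Then (13) gives $\Phi_r(2\pi/3)<2\pi/3$, that is, $r<1-r^2$, or $r<g$. In particular, $R(q)\ge q/g$.

Now let $H$ belong to the given method. By (10), $H_\rho\in\mathcal H_r\subset\mathcal H_g$. By Lemma 1, the number $\tau=H_\rho'(0)/(4g)$ satisfies $|\tau|\le r/g<1$. We find a multiplier for $H_\rho$ in each of three cases.

If $0\le\tau\le\hat\rho$, then $1-\tau w$ belongs to $\mathcal Z_\rho$, and it serves by Lemma 2.

If $\tau>\hat\rho$, the multiplier $\Pi$ of the heavy ball serves. Indeed, let $\varphi=\arg H_\rho(e^{i\omega})$, $0\le\omega\le\pi$. Lemma 1 and (13) give $\varphi-\chi<\pi/2$. Lemmas 3 and 4 give

$$\varphi-\chi\ge-2\arctan(1-\tau)-\frac\pi2+2\arctan(1-\hat\rho)>-\frac\pi2.$$

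The other half of the circle follows by conjugation.

If $\tau<0$, the first two cases, applied to $1/H_\rho$, give $\Pi_1\in\mathcal Z_\rho$ with $\operatorname{Re}(\Pi_1/H_\rho)>0$. Then $\Pi_1(1/w)$ serves for $H_\rho$.

In every case Lemma 6(a) yields $Q\le\rho$, and so $Q\le R(q)$. Finally, if $q/\rho<\sqrt2-1$, then $\Phi_{q/\rho}<\pi/2$ and $\Pi=1$ serves for (12). This is the upper bound for $R(q)$. ∎

Call a method *exceptional* if $M/m=9+4\sqrt5$ and its polynomials $p_\lambda$ are those of (12) multiplied by one polynomial independent of $\lambda$.

**Theorem 2.** If a method (2) has $q<g$, then

$$Q\le\sqrt{q/g}<1.$$

If $q=g$ and the method is not exceptional, then still $Q<1$. In both cases the method converges from all initial values for every $f\in\mathcal F(m,M)$. If in addition $P$ is differentiable at $x^*$, then $\limsup\|x^n-x^*\|^{1/n}\le q$.

*Proof.* Let $\sqrt{q/g}<\rho<1$. Then $H_\rho\in\mathcal H_g$, and $\tau=H_\rho'(0)/(4g)$ satisfies $|\tau|\le q/(\rho g)<\rho$. Both multipliers $1-|\tau|w^{\pm1}$ belong to $\mathcal Z_\rho$. By Lemma 2, applied to $H_\rho$ or to $1/H_\rho$, one of them satisfies the condition of Lemma 6(a).

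Let $q=g$ and $\tau=H'(0)/(4g)$. If $|\tau|<1$, the same argument applies with $\rho=1$. By continuity the multiplier obtained also serves for some $\rho<1$.

If $|\tau|=1$, Lemma 1 gives $H(w)=K(\pm gw)$. The condition $\sum\alpha_i=1$ implies $H(1)=M/m>1$. So the sign is plus and $M/m=K(g)=9+4\sqrt5$. From $p_M(1-gw)^2=p_m(1+gw)^2$ it follows that the method is exceptional.

The last assertion follows from [1, Theorem 7] once the iterates are near $x^*$. ∎

We turn to the continuous methods

$$a(D)z+P\bigl(b(D)z\bigr)=0,\qquad D=d/dt. \tag{14}$$

Here $a$ and $b$ are real polynomials, $a$ is monic of degree $k>\deg b$, $a(0)=0$ and $b(0)=1$. For $b=1$ this is the equation of [1, Theorem 8] with scalar coefficients; general $b$ is considered in [15].

For (14) put $p_\lambda=a+\lambda b$ and $H=p_M/p_m$. We say that the method has *margin* $\delta$ if no $p_\lambda$, $m\le\lambda\le M$, vanishes in the closed sector $|\arg s|\le\pi/2+\delta$. As before, $H$ then omits $(-\infty,0]$ in this sector. Margin $0$ is the hypothesis of the local theory.

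**Theorem 3.** If (14), of any order $k$, has margin $\pi/6$, then there are $C,\varepsilon>0$ such that

$$\|X(t)\|\le Ce^{-\varepsilon t}\|X(0)\|,\qquad X=(z-x^*,Dz,\ldots,D^{k-1}z),$$

for all $f\in\mathcal F(m,M)$ and all initial values.

*Proof.* Put $\psi(v)=\pi^{-1}\arg H(e^{v+2\pi i/3})$. Then $|\psi|<1$ and $\psi(\pm\infty)=0$. The bounded harmonic function $\arg H$ vanishes on the positive axis. Poisson's formula, after the map $s\mapsto s^{3/2}$, gives

$$\arg H(ie^v)=(N_1*\psi)(v),\qquad N_1(v)=\frac{3/4}{\sqrt2\cosh(3v/2)-1}.$$

Compare $N_1$ with $N_0(v)=1/(2\cosh v)$. Their integrals are $3\pi/4$ and $\pi/2$. The function $\sqrt2\cosh(3v/2)-1-\frac32\cosh v$ increases for $v>0$ and changes sign at a point $v_0\in(0.99,1)$. Thus $N_0>N_1$ exactly when $|v|>v_0$. Also

$$\int_{v_0}^\infty N_0=\arctan e^{-v_0}<0.36,\qquad\int_{v_0}^\infty N_1=\arg\bigl(e^{3v_0/2}+e^{3\pi i/4}\bigr)>0.18.$$

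Hence

$$\|N_1-N_0\|_{L^1}<\frac\pi4+4\cdot0.18<\frac\pi2. \tag{15}$$

We construct a multiplier with alternating real zeros and poles, of the classical type [16]. If $0<\xi<\eta$, the argument of $(s\pm\xi)/(s\pm\eta)$ at $s=ie^v$ equals $\pm(N_0*\mathbf 1_{[\log\xi,\log\eta]})(v)$.

Divide $[-V,V]$ into small cells. In each cell $J$ choose the concentric interval $[\log\xi,\log\eta]$ of length $|\int_J\psi|$. Take the corresponding factor, with sign opposite to that of $\int_J\psi$, and let $\Pi$ be the product of these factors. As $V\to\infty$ and the cells shrink, $\arg\Pi(ie^v)$ tends uniformly to $-N_0*\psi$. By (15), we can fix $\Pi$ so that $\operatorname{Re}\Pi H$ has a positive lower bound on the imaginary axis.

On each real half-axis the zeros and poles of $\Pi$ alternate, beginning with a zero, and $\Pi(0)>0$. So $\Pi\to-\infty$ as each pole $d$ is approached from the side of the origin. Therefore

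$$\Pi(s)=1-\sum_d\frac{c_d}{1-s/d},\qquad c_d>0,\qquad\sum c_d<1.$$

Each function $(1-i\omega/d)^{-1}$ is the Fourier transform of a probability density.

Let $x^*=0$, and take a solution with $X\in L^2(0,\infty)$. Define $u,y$ by (6) at $x=b(D)z$, and extend them by zero to $t<0$. Integrating (7) gives

$$\int\langle u,y\rangle\,dt\ge0,\qquad\int\langle u(t),y(t)-y(t-t')\rangle\,dt\ge0$$

for every real $t'$. Thus the Fourier transforms satisfy $\operatorname{Re}\langle\hat u,\Pi\hat y\rangle\ge0$.

Since $p_m(D)z=-u$ and $p_M(D)z=y$, variation of constants gives $\|\hat y+H\hat u\|\le C_1\|X(0)\|$. As in Lemma 6, we obtain first $\|u\|_{L^2}\le C_2\|X(0)\|$ and then $\int\|X\|^2dt\le C_3\|X(0)\|^2$. In particular, $\|X(t)\|\le\frac14\|X(0)\|$ for some $t\in[1,1+16C_3]$.

The continuation in $f_\theta$ from Lemma 6 now applies, with Gronwall's inequality supplying the dependence on $\theta$. It shows that every solution lies in $L^2$. Repeating the last estimate along the solution proves the theorem. ∎

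## 2. Examples, the sharpness of the margins

The exceptional methods have one particular condition number. We first show that the bound $g$ is nearly exact at every smaller condition number as well.

**Theorem 4.** Let $1<M/m\le9+4\sqrt5$. There is a four-step method (2) with $q<0.66$ that has a cycle of period three for some $f\in\mathcal F(m,M)$ on the line, quadratic near $x^*$. Every exceptional method also has such a cycle.

*Proof.* For $g^2\le v<v_1=(\sqrt{13}-1)/6$, put

$$p_m(w)=\bigl(1-(v^{-1}-v-1)w+vw^2\bigr)^2,\qquad p_M(w)=(1-vw^2)^2.$$

Then

$$H(1)=\Bigl(\frac{v(1-v)}{2v^2+2v-1}\Bigr)^2$$

varies continuously from $9+4\sqrt5$ at $v=g^2$ to $1$ at $v=v_1$. Choose $v$ with $H(1)=M/m$, and let $p_\lambda$ depend affinely on $\lambda$. Then $p_0(1)=0$, so these polynomials define a method (2).

On the stated range $v^{-1}-v-1=2\sqrt v\cos\theta$ for a real $\theta$. With $\zeta=\sqrt v\,w$,

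$$\sqrt H=\frac12\Bigl(\frac{1+\zeta e^{i\theta}}{1-\zeta e^{i\theta}}+\frac{1+\zeta e^{-i\theta}}{1-\zeta e^{-i\theta}}\Bigr).$$

For $|\zeta|<1$ this has positive real part and $p_m\ne0$, so no $p_\lambda$ vanishes there. Thus $q=\sqrt v<\sqrt{v_1}<0.66$.

At $w=e^{\pm2\pi i/3}$, the identity $w^2=-1-w$ gives $\sqrt H=-\bar wv/(1-v)$. Hence

$$p_M(w)=\sigma wp_m(w),\qquad\sigma=\Bigl(\frac v{1-v}\Bigr)^2<1. \tag{16}$$

It follows that $u^n=2L\cos(2\pi n/3)$ and $y^n=-\sigma u^{n-1}$ satisfy (9). The points $x^n=(u^n+y^n)/L$ run through

$$2+\sigma,\qquad-1-2\sigma,\qquad-1+\sigma.$$

Relations (6) hold at all three points for

$$f'(x)=mx+L\max\{-1,\ x-\sigma\}.$$

The equivalence of (2) and (9) does not depend on the position of $x^*$, so this is a cycle. Since $f'(\sigma-1)<0$, the point $x^*$ is not the break point of $f'$.

An exceptional method satisfies (16) with $v=g^2$, and the same construction applies. ∎

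*Note.* The end-point $v=g^2$ recovers the three-cycle phenomenon of [4]. Theorems 2 and 4 together show that the least local ratio of a nonconvergent method (2) is exactly $g$, and that only exceptional methods attain it.

For continuous methods the obstruction comes from two frequencies in the ratio $1:2$. The corresponding restriction on multipliers is known [17]. We need the periodic solution itself.

**Lemma 7.** Let (14) have margin $0$, and suppose that $\operatorname{Re}H(i)<0$ and $H(2i)/H(i)^2>0$. Then (14) has a nonconstant periodic solution for some $f\in\mathcal F(m,M)$ on $\mathbb R^4$, quadratic near $x^*$.

*Proof.* In $\mathbb C^2=\mathbb R^4$ put $z(t)=(\beta_1e^{it},\beta_2e^{2it})$, $u=-p_m(D)z$ and $y=p_M(D)z$. With $\varphi=\arg H(i)$,

$$\langle u(t),y(t+t')\rangle=-\nu_1\cos(t'+\varphi)-\nu_2\cos2(t'+\varphi),$$

where $\nu_n=|\beta_n|^2|p_m(in)p_M(in)|$. Choose the $\beta_n$ so that $\nu_1=-4\cos\varphi$ and $\nu_2=1$. The right-hand side becomes

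$$1+2\cos^2\varphi-2\bigl(\cos(t'+\varphi)-\cos\varphi\bigr)^2,$$

which has a positive maximum at $t'=0$. Thus (7) holds with $F\equiv0$. Lemma 5 gives an $f$ with $P(b(D)z)=mb(D)z+u=-a(D)z$. The function $\Psi$ in (8) vanishes near the origin, so $f=\frac m2\|x\|^2$ there. ∎

**Theorem 5.** Each of the following methods has a nonconstant periodic solution for some $f\in\mathcal F(m,M)$ on $\mathbb R^4$, quadratic near $x^*$.

(1) The method

$$D^4z+\varepsilon D^3z+5D^2z+2\varepsilon Dz+P(z)=0,\qquad[m,M]=[4-3\varepsilon,\,4+3\varepsilon],$$

for any $0<\varepsilon<2/3$. It has margin $0$.

(2) A method (14), with suitable $k$, $a$, $b$, $m$ and $M$, that has margin $\pi/18$.

*Proof.* (1) By the Routh–Hurwitz criterion, the roots of $p_\lambda$ lie in the open left half-plane for $0<\lambda<6$. Further,

$$H(i)=\frac{3+i}{-3+i}=-\frac{4+3i}5,\qquad H(2i)=\frac{3-4i}{-3-4i}=H(i)^2.$$

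So Lemma 7 applies.

(2) For $0<\eta<1/4$ and $0<\beta<9/5$, put

$$H_0(s)=\frac{(\zeta+\eta)(\zeta+\eta^{-2})}{(\zeta+2)^2},\qquad\zeta=s^\beta.$$

Let $\Sigma$ be the closed sector $|\arg s|\le5\pi/9$, together with $\infty$. The function $H_0$ is continuous on $\Sigma$ and holomorphic inside, and $H_0(0)>H_0(\infty)=1$. For $\operatorname{Im}\zeta>0$ its argument is the difference of the angles subtended at $\zeta$ by $[-2,-\eta]$ and $[-\eta^{-2},-2]$. Hence $H_0(\Sigma)$ is a compact set disjoint from $(-\infty,0]$.

Write $\Delta(H)=2\arg H(i)-\arg H(2i)$. As $\eta\to0$ and $\beta\to9/5$, $\Delta(H_0)$ tends to

$$162^\circ-4\arg\bigl(2+e^{9\pi i/10}\bigr)+2\arg\bigl(2+2^{9/5}e^{9\pi i/10}\bigr)>162^\circ-4\cdot17^\circ+2\cdot140^\circ>360^\circ.$$

Fix $\eta$ and $\beta$ with $\Delta(H_0)>2\pi$.

The map $s\mapsto1/(1+s)$ takes $\Sigma$ onto a closed Jordan domain. By Mergelyan's theorem and symmetrization, $H_0$ is a uniform limit on $\Sigma$ of real polynomials in $1/(1+s)$. Take such a polynomial $H_1$, of degree $k$, normalized by $H_1(\infty)=1$. If it is close enough to $H_0$, it omits $(-\infty,0]$ on $\Sigma$ and satisfies $H_1(0)>1$ and $\Delta(H_1)>2\pi$.

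The functions $H=1+\theta(H_1-1)$, $0\le\theta\le1$, also omit the ray. By continuity $\Delta(H)=2\pi$ for some $\theta>0$. This equality implies $\arg H(i)\in(\pi/2,\pi)$ and $H(2i)/H(i)^2>0$. Put

$$m=1,\quad M=H(0),\quad b=\frac{(s+1)^k(H-1)}{M-1},\quad a=(s+1)^k-b.$$

This is a method (14) with $p_m=(s+1)^k$ and $p_M/p_m=H$. It has margin $\pi/18$, and Lemma 7 applies. ∎

In calculations, Theorem 2 replaces a nonlinear analysis by the location of the roots of $p_\lambda$. For example, a method (2) with ratio $1/2$ on quadratic functionals has ratio below $0.9$ on all of $\mathcal F(m,M)$, however many steps it uses. For small $q$, Theorem 1 shows that nonlinearity costs at most the factor $1+\sqrt2$.

The range of such a test is limited. Formula (3) at $w=1$ gives $M/m\le K(q)$, which is the known optimality of (12) on quadratic functionals. So $q\le g$ is possible only for $M/m\le9+4\sqrt5$. Beyond this value, the method (12) with the least local ratio already has $Q\ge q/g>1$. Thus no attainable upper bound on $q$ alone guarantees nonlocal convergence there.

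Two constants remain undetermined. For fixed $M/m<9+4\sqrt5$, the infimum of the local ratios of nonconvergent methods (2) lies between $0.618$ and $0.66$. The critical margin for the continuous methods (14) lies between $10^\circ$ and $30^\circ$.
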